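# The Approximability of Gustafson–Kessel Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Clusters in real data are rarely round, so one would like to learn a distance measure for each cluster together with the clustering. The classical formulation is the Gustafson–Kessel (GK) problem [GK79], in which every cluster has its own Mahalanobis metric of determinant one. Its hard-clustering version is the maximum-likelihood fit of $K$ Gaussians of equal volume and individual shape.

In practice, the problem is attacked by alternating optimization, with a bound $\kappa$ on the condition numbers of the metrics. This heuristic comes with no approximation guarantee. Arora and Kannan [AK05] approximated the maximum-likelihood fit to arbitrary data for spherical Gaussians of equal radius, which is the case $\kappa=1$, and left nonspherical Gaussians open.

We determine the exponent of $\kappa$ in the best polynomial-time approximation ratio. If $K$ is part of the input, the exponent is $1$ unless P = NP. For each fixed $K$, it is exactly $1-1/K$ under the Small Set Expansion Hypothesis. In high dimension, both exponents are attained by ordinary $K$-means followed by a single update of the metrics. If both $K$ and the dimension are fixed, there is a fully polynomial approximation scheme whose running time does not depend on $\kappa$.

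## 1 Preliminaries

We define the GK objective and recall how it is optimized in practice. Afterwards, we explain why the condition numbers must be bounded and collect some consequences of such a bound.

### 1.1 Clustering with Adaptive Metrics

Throughout, $X$ is a multiset of $n$ points in $\mathbb R^d$. The *fuzzifier* $m\ge1$ is a constant, and $m=1$ corresponds to hard clustering.

**Definition 1.** For $\kappa\ge1$, let $\mathcal A_\kappa$ be the set of positive definite $d\times d$ matrices $A$ with $\det A=1$ and $\lambda_{\max}(A)\le\kappa\lambda_{\min}(A)$. For parameters $\theta=\{(\mu_k,A_k)\}_{k=1}^K$ with $\mu_k\in\mathbb R^d$ and $A_k\in\mathcal A_\kappa$, put
$$q_k(x)=(x-\mu_k)^TA_k(x-\mu_k).$$

**Problem 2 (GK).** Given $X$, $K$ and $\kappa$, find parameters $\theta$ and memberships $u_{xk}\ge0$ with $\sum_ku_{xk}=1$ that minimize
$$\sum_{x\in X}\sum_{k=1}^Ku_{xk}^m\,q_k(x).$$
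We write $\mathcal L_m(\theta)$ for the minimum over the memberships, and $OPT_m$ for the overall minimum.

The hard version goes back to [MJ74], and its interpretation by Gaussians of equal volume can be found in [CG95]. Since $\sum_ku_{xk}^m\ge K^{1-m}$, we have
$$K^{1-m}\mathcal L_1(\theta)\le\mathcal L_m(\theta)\le\mathcal L_1(\theta)=\sum_{x\in X}\min_kq_k(x).\tag{1}$$

### 1.2 Alternating Optimization (GK Algorithm)

For fixed $\theta$ and $m>1$, the optimal memberships are proportional to $q_k(x)^{-1/(m-1)}$. If $m=1$ or some $q_k(x)$ vanishes, then $x$ is assigned to a cluster minimizing $q_k(x)$.

For fixed memberships, the problem splits into $K$ weighted one-cluster problems. The optimal center is the weighted mean. The optimal metric minimizes $\operatorname{tr}(AS)$ over $\mathcal A_\kappa$, where $S$ is the weighted scatter matrix. It is obtained by clipping the eigenvalues of $S$ to a suitable interval, inverting and rescaling [WLKR13].

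Our algorithms use these two updates as subroutines. We count real arithmetic at unit cost and treat eigendecomposition as a polynomial-time operation. The point sets in our hardness proofs have polynomially bounded integer coordinates.

### 1.3 Well-Conditioned Metrics

Without a bound on the condition numbers, the infimum of the objective is zero exactly when $K$ hyperplanes cover $X$. Deciding this is NP-hard already in the plane [MT82], so no finite approximation ratio is possible. Implementations bound the condition numbers for numerical reasons as well [BVK02].

At the other extreme, $\kappa=m=1$ gives $K$-means, which has constant-factor approximations [ANSW20] and is APX-hard [ACKS15]. We know of no earlier study of the range in between. The closest results concern a single subspace or ellipsoid in the presence of outliers [HM13, GSSV25].

**Lemma 3.** Let $\kappa\ge1$ and $A\in\mathcal A_\kappa$.

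- (a) The product of the $j$ smallest eigenvalues of $A$ is at least $\kappa^{-j(1-j/d)}$.
- (b) For $\delta\in(0,1)$, let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $A$ with eigenvalue at least $\kappa^{-\delta}$. Then $\operatorname{rank}\Pi\ge\delta d$, and $y^TAy\ge\kappa^{-\delta}\|\Pi y\|^2$ for all $y$.
- (c) For every linear subspace $W$ of dimension $j$, some $B\in\mathcal A_\kappa$ satisfies $y^TBy=\kappa^{j/d-1}\|y\|^2$ for all $y\in W$.

*Proof.* Let $j\ge 1$, and let $g$ be the geometric mean of the $j$ smallest eigenvalues. All other eigenvalues are at most $\kappa g$. Hence $1\le g^j(\kappa g)^{d-j}$, that is, $g\ge\kappa^{-(1-j/d)}$. This proves (a).

If exactly $j\ge1$ eigenvalues are smaller than $\kappa^{-\delta}$, then $\kappa^{-\delta}>g\ge\kappa^{-(1-j/d)}$. So $d-j>\delta d$, which proves (b).

For (c), give $B$ the eigenvalue $\kappa^{j/d-1}$ on $W$ and $\kappa^{j/d}$ on $W^\perp$. ∎

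## 2 Main Results (Theorems 4, 5, 7 and 8)

**Theorem 4.** Take any partition of $X$ that is an $\alpha$-approximation for Euclidean $K$-means. Let $\theta$ consist of the optimal centers and metrics of its parts. Then
$$\mathcal L_m(\theta)\le\alpha\,K^{m-1}\,\kappa^{\beta}\cdot OPT_m,\qquad\text{where }\ \beta=\min\Big\{1-\frac1d,\ 1-\frac1K+\frac2d\Big\}.$$

**Theorem 5.** For every $\epsilon\in(0,1/2]$, a deterministic algorithm computes $\theta$ with $\mathcal L_m(\theta)\le(1+\epsilon)OPT_m$. Its running time is $(n/\epsilon)^{O(Kd^2)}$, independently of $\kappa$.

**Corollary 6.** The GK problem has a polynomial-time $O(K^{m-1}\kappa^{1-1/d})$-approximation. For fixed $K$ and $\delta>0$, it has a polynomial-time $O(\kappa^{1-1/K+\delta})$-approximation in arbitrary dimension.

The next two theorems show that the exponents $1$ and $1-1/K$ cannot be lowered.

**Theorem 7.** Let $\delta>0$, and let $K$ be part of the input.

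- (a) There is a $\kappa_0$ such that, for every fixed $\kappa\ge\kappa_0$, it is NP-hard to approximate $OPT_1$ within a factor $\kappa^{1-\delta}$.
- (b) There is a fixed dimension $d$ such that, for all constants $m\ge1$ and $c\ge0$, it is NP-hard to approximate $OPT_m$ in $\mathbb R^d$ within a factor $n^c\kappa^{1-\delta}$. Here $\kappa$ is part of the input and bounded by a polynomial in $n$.

The *Small Set Expansion Hypothesis* (SSEH) [RS10] asserts the following. For every $\eta>0$ there is a $\rho>0$ for which it is NP-hard to distinguish two kinds of regular graphs. In the first kind, some set containing a $\rho$-fraction of the vertices has edge expansion at most $\eta$. In the second kind, every such set has edge expansion at least $1-\eta$.

**Theorem 8.** Assume SSEH. For all constants $K\ge2$, $m\ge1$, $c\ge0$ and $\delta>0$, it is NP-hard to approximate $OPT_m$ within a factor $n^c\kappa^{1-1/K-\delta}$. Here $\kappa$ is part of the input and bounded by a polynomial in $n$.

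We do not determine the exact exponent for each individual dimension, nor whether Theorem 8 has an analogue for large constant $\kappa$.

## 3 Proof of Theorems 4 and 5

The upper bounds are obtained in three steps.

- In Section 3.1 we replace $K$ metrics by a single smaller one and bound the loss in the determinant. The construction is a variant of the infimum in Olson's spectral order [Ols71].
- In Section 3.2 we show that every good $K$-means partition is cheap in this common metric.
- In Section 3.3 we enumerate small subsets of $X$, in the manner of [IKI94], and search a geometric grid for the remaining scalars, as is done for spherical mixtures in [BBB16a]. The removal of small memberships follows [BBB16b].

### 3.1 Construct a Common Metric

**Lemma 9.** Let $A_1,\dots,A_K\in\mathcal A_\kappa$, and let $Z$ be a linear subspace of dimension $z\le K-1$. There is a positive definite matrix $A$ such that

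1. $A\preceq A_k$ for all $k$,
2. $\lambda_{\max}(A)\le\kappa\lambda_{\min}(A)$,
3. $Z$ lies in the eigenspace of $\lambda_{\min}(A)$, and
4. $(\det A)^{1/d}\ge\kappa^{-\beta}$.

*Proof.* Let $a=\min_k\lambda_{\min}(A_k)$. Let $V_{k,s}$ be the span of the eigenvectors of $A_k$ with eigenvalue at most $s$. Define
$$V_s=\{0\}\ \text{ for }s<a,\qquad V_s=Z+V_{1,s}+\dots+V_{K,s}\ \text{ for }s\ge a.$$
These spaces increase with $s$, and $V_{\kappa a}=\mathbb R^d$. Let $P_s$ and $P_{k,s}$ be the orthogonal projections onto $V_s^\perp$ and $V_{k,s}^\perp$, and put
$$A=\int_0^\infty P_s\,ds.$$
Since $P_s\preceq P_{k,s}$ and $A_k=\int_0^\infty P_{k,s}\,ds$, Property 1 holds. As the spaces are nested, $V_s$ is the span of the eigenvectors of $A$ with eigenvalue at most $s$. Thus the spectrum of $A$ lies in $[a,\kappa a]$, and $Z\subseteq V_a$. This gives Properties 2 and 3.

By Lemma 3(a), we have $(\det A)^{1/d}\ge a\ge\kappa^{-(1-1/d)}$.

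For the other bound, merge all $Kd$ eigenvalues of $A_1,\dots,A_K$ into one sorted list. Since $\dim V_s\le z+\sum_k\dim V_{k,s}$, the $(z+i)$-th smallest eigenvalue of $A$ is at least the $i$-th entry of the list. Suppose that $j_k$ of the first $d-z$ entries come from $A_k$. Then
$$
\begin{aligned}
\det A&\ge\kappa^{-z}\prod_{k}\kappa^{-j_k(1-j_k/d)}&&\text{(by Lemma 3(a))}\\
&=\kappa^{-d+\sum_kj_k^2/d}&&\text{(since }\textstyle\sum_kj_k=d-z)\\
&\ge\kappa^{-d+(d-z)^2/(Kd)}&&\text{(by Cauchy–Schwarz).}
\end{aligned}
$$
Finally, $(d-z)^2/(Kd^2)\ge(1-2z/d)/K\ge1/K-2/d$. ∎

### 3.2 Bound the Cost of a $K$-Means Partition

*Proof of Theorem 4.* Fix an optimal solution for $m=1$, with clusters $C_k$, centers $\mu_k$ and metrics $A_k$. Apply Lemma 9 to the span $Z$ of the differences $\mu_k-\mu_1$. Write $A=aI+A_0$ with $a=\lambda_{\min}(A)$. Then $A_0$ is positive semidefinite and vanishes on $Z$. Hence
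$$(x-\mu_k)^TA_0(x-\mu_k)=(x-\mu_1)^TA_0(x-\mu_1)\quad\text{for all }x\text{ and }k.\tag{2}$$

Let $C'_l$ be the parts of the given partition and $\mu'_l$ their means. The mean minimizes $\sum_{x\in C'_l}(x-\mu)^TA_0(x-\mu)$ over all $\mu$. Using this for $A_0$, and the approximation guarantee for $aI$, we obtain
$$
\begin{aligned}
\sum_l\sum_{x\in C'_l}(x-\mu'_l)^TA(x-\mu'_l)
&\le\alpha a\sum_k\sum_{x\in C_k}\|x-\mu_k\|^2+\sum_{x\in X}(x-\mu_1)^TA_0(x-\mu_1)\\
&\le\alpha\sum_k\sum_{x\in C_k}(x-\mu_k)^TA(x-\mu_k)&&\text{(by (2))}\\
&\le\alpha\,OPT_1&&\text{(by Property 1).}
\end{aligned}
$$
The matrix $A/(\det A)^{1/d}$ belongs to $\mathcal A_\kappa$, so it is a feasible metric for every part. Therefore $\mathcal L_1(\theta)\le\alpha\kappa^\beta OPT_1$, and (1) completes the proof. ∎

### 3.3 Enumerate Small Weighted Subsets

*Proof of Theorem 5.* We may assume $K\le n$. Put $s=(d+1)(d+2)/2$ and $w_0=(\epsilon/K^2)^m$. Let $G$ be the set of numbers $\epsilon w_0(1+\epsilon)^i$, for integers $i\ge0$, that are at most $2n$.

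For each subset of at most $s$ points, and each choice of weights from $G$, the algorithm solves the weighted one-cluster problem. It returns the $K$-tuple of these candidates with the smallest cost $\mathcal L_m$. Since $|G|=O(\epsilon^{-1}\log(n/\epsilon))$, the running time is as claimed.

For the analysis, take an optimal solution. For each point, move all memberships below $\epsilon/K^2$ to its largest membership. The latter is at least $1/K$, so it grows by a factor of at most $1+\epsilon$. The cost is now at most $(1+\epsilon)^mOPT_m$, and every nonzero weight $w_{xk}=u_{xk}^m$ is at least $w_0$.

Fix $k$, write $\hat x=(x,1)\in\mathbb R^{d+1}$, and let $M=\sum_xw_{xk}\hat x\hat x^T$. By Carathéodory's theorem for cones,
$$M=\sum_{x\in Y}v_x\hat x\hat x^T$$
for some $v_x\ge0$ and a set $Y$ of at most $s$ points with $w_{xk}>0$. The last diagonal entry shows that $v_x\le n$. Round each $v_x$ up to $\tilde v_x\in G$. Then $v_x\le\tilde v_x\le(1+\epsilon)v_x+\epsilon w_{xk}$, so the rounded matrix $\tilde M$ satisfies
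$$M\preceq\tilde M\preceq(1+2\epsilon)M.$$

The cost of the weighted cluster under $(\mu,A)$ is $\operatorname{tr}(QM)$, where $Q\succeq0$ depends only on $(\mu,A)$. Hence the candidate that is optimal for $\tilde M$ is a $(1+2\epsilon)$-approximation for $M$. Summing over $k$ gives the ratio $(1+2\epsilon)(1+\epsilon)^m$. It remains to divide $\epsilon$ by a constant. ∎

*Proof of Corollary 6.* Use Theorem 4 with a constant-factor algorithm for $K$-means. For the second claim, use Theorem 5 instead if $d<2/\delta$. ∎

## 4 Proof of Theorem 7

We construct point sets that either lie in $K$ subspaces of small relative dimension, or force some cluster to extend in almost all directions. We may assume that $\delta$ is small, and it suffices to prove the theorem with a constant multiple of $\delta$ in the exponent.

- In Section 4.1 we strengthen the set cover reduction of [LY94], so that even many additional vertex pairs do not help to cover the hypergraph.
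- In Section 4.2 we represent vertices by pseudorandom sets of coordinates. A single metric can then favor only a bounded number of vertices and pairs.
- In Section 4.3 we achieve the same effect in constant dimension, using tensor products and the sunflower lemma [ER60].

### 4.1 Construct Hypergraphs That Are Hard to Cover

A *Label Cover* instance consists of a regular bipartite graph, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for every edge $(u,v)$. A labeling $\ell$ of the nodes satisfies $(u,v)$ if $\pi_{uv}(\ell(u))=\ell(v)$.

**Theorem 10** ([ALMSS98, Raz98]; see [WS11, Section 16.4]). For every $\sigma>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\sigma$-fraction of the edges.

**Lemma 11.** For every $C\ge1$ there are $r\in\mathbb N$ and $\gamma>0$ such that the following holds for every $D\ge1$. Given an $r$-uniform $r$-partite hypergraph $(V,E)$, its parts, and a number $K$, it is NP-hard to distinguish two cases.

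- *Yes:* Some $K$ vertices meet all hyperedges.
- *No:* For every set $S$ of at most $CK$ vertices and every family $P$ of at most $DK$ vertex pairs, at least $\gamma|E|$ hyperedges contain neither a vertex of $S$ nor a pair of $P$.

The order of the quantifiers matters, because $D$ will depend on $r$.

*Proof.* Apply Theorem 10 with $\sigma=1/(64C^2)$, and let $\tau$ be the number of nodes. The base hypergraph has a vertex $(w,a)$ for every node $w$ and label $a$. For every edge $(u,v)$ and every $T\subseteq\Sigma$, it has the nonempty hyperedge
$$\{(v,b):b\in T\}\cup\{(u,a):\pi_{uv}(a)\notin T\}.$$
Group the vertices by side and label into $r=2|\Sigma|$ parts. Pad each hyperedge with private dummy vertices until it meets every part exactly once. A satisfying labeling gives a vertex cover of size $\tau$.

Suppose instead that no labeling satisfies more than a $\sigma$-fraction of the edges. We claim that any set of at most $2C\tau$ base vertices misses at least a fraction $\gamma_0=2^{-|\Sigma|}/4$ of the base hyperedges.

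Replace each chosen dummy by an original vertex of its hyperedge. The chosen vertices then define a list $L(w)$ of labels for each node. By regularity and Markov's inequality, at least half of the edges satisfy $|L(u)|+|L(v)|\le8C$. If such an edge has $\pi_{uv}(L(u))\cap L(v)\ne\emptyset$, then random labels from the lists satisfy it with probability at least $1/(16C^2)$. So the edges with both properties form a fraction of at most $16C^2\sigma=1/4$. Hence at least a quarter of all edges have $\pi_{uv}(L(u))\cap L(v)=\emptyset$. For each of them, the hyperedge with $T=\pi_{uv}(L(u))$ is missed. This proves the claim.

Now put $\gamma=2^{-r-1}\gamma_0$, $M=\lceil D\tau/\gamma\rceil$ and $K=M\tau$. Replace every vertex by $M$ clones and every hyperedge by its $M^r$ copies. The Yes case carries over.

In the No case, at most $2C\tau$ base vertices have more than half of their clones in $S$. If a base hyperedge avoids these vertices, at least a $2^{-r}$-fraction of its copies avoids $S$. By the claim, at least $2\gamma|E|$ hyperedges avoid $S$. Each pair lies in at most $|E|/M^2$ hyperedges, so $P$ accounts for at most $DK|E|/M^2\le\gamma|E|$ of them. ∎

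### 4.2 Embed the Hypergraph by Limited Independence

*Proof of Theorem 7(a).* Let $p\le\delta$ be a power of $1/2$. Put $h=\sqrt{(1-p)/p}$ and $C=16h^2/\delta^2$. Take $r$ and $\gamma$ from Lemma 11, and put
$$\zeta=\frac{\delta}{4(1+h)^r},\qquad D=\frac{r^2}{\zeta^4}.$$
Let $(V,E)$ and $K$ be an instance from that lemma.

**Construction.** Let $\Omega$ be a uniform sample space of polynomial size that carries $2r$-wise independent bits $\xi_v$, $v\in V$, with $\Pr[\xi_v=1]=p$. Evaluating a random polynomial of degree less than $2r$ over a field of characteristic two gives such a space. Repeat all its elements equally often so that $d=|\Omega|$ satisfies
$$N:=p^rd\ge64K/\delta.$$
We identify $\mathbb R^d$ with $\mathbb R^\Omega$. For $e\in E$, the set
$$\Omega_e=\{\omega:\xi_v(\omega)=1\text{ for all }v\in e\}$$
has $N$ elements. Let $X_e$ be a polynomial-size multiset of vectors that vanish outside $\Omega_e$, such that the entries on $\Omega_e$ of a random member are $4$-wise independent uniform signs. Choose all $X_e$ of the same size, and let $X$ be their multiset union.

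**Yes case.** If $v\in e$, then $X_e$ lies in the coordinate subspace given by $\{\omega:\xi_v(\omega)=1\}$, which has dimension $pd$. For each vertex of the cover, use the center $0$ and the metric from Lemma 3(c). This gives
$$OPT_1\le nN\kappa^{\delta-1}.\tag{3}$$

**No case.** Fix any $\theta$, and let $\Pi_k$ be the projection that Lemma 3(b) associates with $A_k$. The function $f_k(\omega)=(\Pi_k)_{\omega\omega}$ takes values in $[0,1]$ and has mean at least $\delta$.

By $2r$-wise independence, the functions
$$\chi_Z=\prod_{v\in Z}\frac{\xi_v-p}{\sqrt{p(1-p)}},\qquad Z\subseteq V,\ |Z|\le r,$$
are orthonormal. Put $\hat f_k(Z)=\mathbb E[f_k\chi_Z]$. Bessel's inequality gives $\sum_Z\hat f_k(Z)^2\le1$. Since $\xi_v/p=1+h\chi_{\{v\}}$, we have
$$\mathbb E[f_k\mid\Omega_e]=\sum_{Z\subseteq e}h^{|Z|}\hat f_k(Z).\tag{4}$$

Let $S$ be the set of vertices $v$ with $h|\hat f_k(\{v\})|\ge\delta/4$ for some $k$. Then $|S|\le CK$.

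Call a nonempty $Z$ *significant* for $k$ if $|\hat f_k(Z)|\ge\zeta$. The union $R_k$ of the significant sets has at most $r/\zeta^2$ vertices. Let $P$ consist of all pairs that lie inside some $R_k$. Then $|P|\le DK$.

By Lemma 11, at least $\gamma|E|$ hyperedges avoid $S$ and $P$. Fix such a hyperedge $e$ and an index $k$. Since $|e\cap R_k|\le1$, at most one subset of $e$ is significant for $k$. Such a subset is a singleton outside $S$, so it contributes at least $-\delta/4$ to (4). All other nonempty subsets together contribute at least $-\zeta(1+h)^r=-\delta/4$. The empty set contributes at least $\delta$. Hence
$$t:=\sum_{\omega\in\Omega_e}(\Pi_k)_{\omega\omega}\ge\delta N/2.$$

Draw $x$ uniformly from $X_e$ and put $Y=\|\Pi_k(x-\mu_k)\|^2$. Then $\mathbb EY=t+\|\Pi_k\mu_k\|^2$. By $4$-wise independence and the identity $\sum_{\omega'}(\Pi_k)_{\omega\omega'}^2=(\Pi_k)_{\omega\omega}$,
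$$\operatorname{Var}Y=2\sum_{\omega\ne\omega'\in\Omega_e}(\Pi_k)_{\omega\omega'}^2+4\sum_{\omega\in\Omega_e}(\Pi_k\mu_k)_\omega^2\le4\,\mathbb EY.$$
Chebyshev's inequality yields
$$\Pr[Y<\delta N/4]\le\frac{16}{\mathbb EY}\le\frac{32}{\delta N}\le\frac1{2K}.$$
By a union bound, at least half of the points of $X_e$ satisfy $q_k(x)\ge\kappa^{-\delta}\delta N/4$ for all $k$ simultaneously. Therefore
$$OPT_1\ge\frac{\gamma\delta}{8}\,nN\kappa^{-\delta}.\tag{5}$$

The ratio of the bounds in (5) and (3) is $(\gamma\delta/8)\kappa^{1-2\delta}$. As $\gamma$ depends only on $\delta$, this exceeds $\kappa^{1-3\delta}$ for all sufficiently large $\kappa$. ∎

### 4.3 Embed the Hypergraph by Tensor Products

Now put $N=\lceil1/\delta\rceil$ and $C=N\ln(1/\delta)$. Take $r$ from Lemma 11, and put $d=N^r$ and $D=2^rr!\,d^r$. Let $(V,E)$ and $K$ be an instance from that lemma.

A *transversal* is a set of vertices with at most one vertex in each part. Its *type* is the set of parts that it meets.

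**Lemma 12.** In polynomial time one can compute vectors $\varphi(v)\in\mathbb Z^N$, $v\in V$, with polynomially bounded entries and the following property. If $Z_1,\dots,Z_j$ are pairwise disjoint transversals of the same nonempty type $I$, and $j\le N^{|I|}$, then the tensors $\bigotimes_{v\in Z_i}\varphi(v)$ are linearly independent.

*Proof.* Regard the entries of the $\varphi(v)$ as variables. For each such family, write its tensors as the rows of a matrix and take the leading $j\times j$ minor. This polynomial is nonzero, because disjointness allows us to make the rows equal to the first $j$ standard basis tensors. It has constant size and degree at most one in each variable.

There are polynomially many such polynomials. Fix the variables one at a time, keeping every polynomial nonzero. Each polynomial excludes at most one value of the current variable, so a polynomially bounded integer is always available. ∎

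The point set $X$ consists of the tensors
$$x_e=\varphi(v_1)\otimes\dots\otimes\varphi(v_r)\in\mathbb Z^d,\qquad e=\{v_1,\dots,v_r\}\in E,$$
where $v_i$ belongs to part $i$. For a transversal $Z$, let $F_Z$ be the span of all product tensors that have the factor $\varphi(v)$ in the position of each $v\in Z$. Its dimension is $N^{r-|Z|}$.

**Lemma 13.** In the No case, every partition of $X$ into $K$ parts has a part whose linear span has dimension greater than $(1-\delta)d$.

*Proof.* Let $W$ be a subspace of dimension at most $(1-\delta)d$. Let $\mathcal Z$ be the family of inclusion-minimal transversals $Z$ with $F_Z\subseteq W$. Then $\emptyset\notin\mathcal Z$, and every hyperedge $e$ with $x_e\in W$ contains a member of $\mathcal Z$.

First we show $|\mathcal Z|\le D$. By the sunflower lemma, any family of more than $j!\,(d-1)^j$ sets of size $j$ contains $d$ sets whose pairwise intersections all equal the same set $Z$. Suppose that $d$ members $Z_1,\dots,Z_d\in\mathcal Z$ of one type had this form. Lemma 12, applied to the sets $Z_i\setminus Z$, would give $F_Z=\sum_iF_{Z_i}\subseteq W$. This contradicts minimality. Summing over the $2^r$ types proves the bound.

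Next we show that $\mathcal Z$ contains at most $C$ singletons. Let $s_i$ of them lie in part $i$, and let $U_i\subseteq\mathbb R^N$ be the span of their vectors. By Lemma 12, $\dim U_i=\min\{s_i,N\}$. Since $W^\perp\subseteq U_1^\perp\otimes\dots\otimes U_r^\perp$,
$$\delta\le\prod_i\max\Big\{0,1-\frac{s_i}N\Big\}\le\exp\Big(-\sum_i\frac{s_i}N\Big).$$
Thus $\sum_is_i\le C$.

Suppose that $K$ such subspaces cover $X$. Put the singletons of their families into $S$, and one pair from every larger member into $P$. Then every hyperedge contains a vertex of $S$ or a pair of $P$. This contradicts the No case. ∎

*Proof of Theorem 7(b).* Let $R=\max_e\|x_e\|$. Both $R$ and $K$ are polynomial in $n$.

In the Yes case, the subspaces $F_{\{v\}}$ of the vertices in the cover contain all of $X$. They have dimension $d/N\le\delta d$, so Lemma 3(c) gives
$$OPT_m\le nR^2\kappa^{\delta-1}.$$

In the No case, fix $\theta$ and assign each point to a cluster minimizing $q_k$. By Lemma 13, the differences of the points in some cluster $k$ span a space $U$ with
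$$\dim U>(1-\delta)d-1\ge(1-2\delta)d.$$
Apply Lemma 3(b) to $A_k$ with $2\delta$. By counting dimensions, the range of the projection contains a unit vector $w\in U$.

Choose a basis $y_1,\dots,y_j$ of $U$ among the differences. Its Gram matrix is integral, so its determinant is at least one. Its eigenvalues are at most $4dR^2$, so the smallest one is at least $(4dR^2)^{-d}$. Hence $\langle w,y_i\rangle^2\ge(4dR^2)^{-d}/d$ for some $i$.

One of the two points $x$ that define $y_i$ satisfies $\langle w,x-\mu_k\rangle^2\ge\langle w,y_i\rangle^2/4$. With (1), we obtain
$$OPT_m\ge K^{1-m}\,\kappa^{-2\delta}\,\frac{(4dR^2)^{-d}}{4d}.$$
Since $d$ is constant, the gap between the two cases is at least $\kappa^{1-3\delta}/n^{O(1)}$. If $\kappa$ is a sufficiently large fixed power of $n$, this exceeds $n^c\kappa^{1-4\delta}$. ∎

## 5 Proof of Theorem 8

To match Lemma 9, we need instances that either lie in $K$ subspaces of dimension about $d/K$, or cannot be covered by $K$ subspaces of dimension $(1-\delta)d$. All measures in this section are uniform probability measures. Again we may assume that $\delta$ is small.

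- In Section 5.1 we state a gap problem for two sets, due to Manurangsi [Man18].
- In Section 5.2 we amplify it to a gap problem for $K$ sets by means of Talagrand's convex distance inequality [Tal95].
- In Section 5.3 we turn the resulting set system into a point set.

### 5.1 Start from a Gap for Two Sets

**Theorem 14** ([Man18], Max UnCut Hypergraph Bisection). Assume SSEH. For every $\eta>0$, it is NP-hard to distinguish two cases for a given hypergraph.

- *Yes:* The vertices have a bisection in which each side fully contains at least a $(1/2-\eta)$-fraction of the hyperedges.
- *No:* Every set of at most half of the vertices fully contains at most an $\eta$-fraction of the hyperedges.

Let $H$ be the set of hyperedges. For $f,g\in H$, write $f\sim g$ if they intersect. This relation is symmetric and reflexive.

In the Yes case, there are disjoint sets $S_0,S_1\subseteq H$, each of measure at least $1/2-\eta$, such that no element of $S_0$ is related to an element of $S_1$.

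In the No case, every subset of $H$ of measure greater than $\eta$ covers more than half of the vertices. So any two such subsets contain related elements. This extends to tuples.

**Lemma 15.** In the No case, let $F,G\subseteq H^s$ have measure greater than $s\eta$. Then there are $f\in F$ and $g\in G$ with $f_i\sim g_i$ for all $i$.

*Proof.* We use induction on $s$, the case $s=0$ being trivial. The first entries whose section of $F$ has measure greater than $(s-1)\eta$ form a set of measure greater than $\eta$. The same holds for $G$. Choose related first entries from these two sets, and apply the induction hypothesis to their sections. ∎

### 5.2 Pass from Two Sets to $K$ Sets

For $f\in H^t$ and nonempty $U\subseteq H^t$, call $I\subseteq[t]$ a *change set* if some element of $U$ agrees with $f$ outside $I$. Let $d_T(f,U)$ be the Euclidean distance from the origin to the convex hull of the indicator vectors of all change sets.

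**Theorem 16** ([Tal95, Theorem 4.1.1]). For uniform $f\in H^t$, we have $\mathbb E\exp(d_T(f,U)^2/4)\le1/\Pr[U]$.

**Lemma 17.** Assume SSEH, and let $K\ge2$ and $\delta\in(0,1)$. Given a finite set $\Omega$ and a family of subsets of size at most $K$, called *blocks*, it is NP-hard to distinguish two cases.

- *Yes:* There are $W_1,\dots,W_K\subseteq\Omega$, each of measure at most $1/K+\delta$, such that every block lies in one of them.
- *No:* For all $U_1,\dots,U_K\subseteq\Omega$ of measure at least $\delta$, some block meets every $U_k$.

*Proof.* Put $\rho=4\ln(8K/\delta)$ and $b=\lceil K^2\rho\rceil$. Choose an integer $t$ with $(2b+1)/\sqrt t\le\delta/2$, and apply Theorem 14 with
$$\eta=\frac{\delta}{4Kt2^t}.$$
Let $\Omega=H^t$. Two tuples $f,g$ are *close* if $f_i\sim g_i$ for all but at most $b$ indices $i$. The blocks are the nonempty sets of at most $K$ pairwise close tuples. Since $t$ and $K$ are constants, the instance has polynomial size.

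**Yes case.** Call a tuple *clean* if all its entries lie in $S_0\cup S_1$, and let $\sigma(g)$ be its number of entries in $S_1$. Close clean tuples satisfy $|\sigma(f)-\sigma(g)|\le b$.

A uniform tuple can be coupled with $t$ fair coins so that, except with probability at most $2t\eta$, it is clean and $\sigma$ equals the number of heads. Each number of heads has probability at most $1/\sqrt t$. So we can split $\{0,\dots,t\}$ into intervals $J_1,\dots,J_K$, each of binomial probability at most $1/K+1/\sqrt t$.

Let $W_k$ contain all tuples that are not clean, and all clean tuples whose value $\sigma$ is within $b$ of $J_k$. Its measure is at most
$$\frac1K+\frac{2b+1}{\sqrt t}+2t\eta\le\frac1K+\delta.$$
If a block has a clean member $g$ with $\sigma(g)\in J_k$, then it lies in $W_k$. A block without clean members lies in every $W_k$.

**No case.** Fix $U_1,\dots,U_K$. We look for one tuple $f$ from which all the $U_k$ can be reached by changing almost disjoint sets of entries.

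For $f\in\Omega$ and $I\subseteq[t]$, let $U_k(f,I)\subseteq H^I$ be the set of replacements for the entries of $f$ in $I$ that produce an element of $U_k$. Call this section *thick* if its measure exceeds $t\eta$. Let $U'_k$ consist of those $g\in U_k$ for which all sections $U_k(g,I)$ are thick. Each $I$ removes measure at most $t\eta$ from $U_k$. Hence $U'_k$ has measure at least $\delta-2^tt\eta\ge\delta/2$.

Call $f$ *regular* if every thick section $U_k(f,I)$ contains an element $g$ with $g_i\sim f_i$ for all $i\in I$. The section depends only on the entries of $f$ outside $I$. By Lemma 15, each pair $(k,I)$ therefore violates this condition with probability at most $t\eta$. So a uniform $f$ is irregular with probability at most $K2^tt\eta\le1/4$.

By Theorem 16 and Markov's inequality,
$$\Pr\big[d_T(f,U'_k)^2>\rho\big]\le\frac2\delta\,e^{-\rho/4}=\frac1{4K}.$$
Thus some regular $f$ satisfies $d_T(f,U'_k)^2\le\rho$ for all $k$. By the definition of $d_T$, there is for each $k$ a distribution on change sets $I_k$ for $f$ and $U'_k$ with
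$$\sum_{i=1}^t\Pr[i\in I_k]^2\le\rho.$$
Draw $I_1,\dots,I_K$ independently. Cauchy–Schwarz gives $\mathbb E|I_k\cap I_l|\le\rho$ for $k\ne l$. So for some outcome,
$$\sum_{k<l}|I_k\cap I_l|\le K^2\rho\le b.$$

Since $f$ agrees with an element of $U'_k$ outside $I_k$, the section $U_k(f,I_k)$ is thick. By regularity, there is a tuple $g^k\in U_k$ with $g^k_i=f_i$ for $i\notin I_k$ and $g^k_i\sim f_i$ for $i\in I_k$.

If $i\notin I_k\cap I_l$, then one of $g^k_i$ and $g^l_i$ equals $f_i$, and the other is related to $f_i$. Hence $g^k$ and $g^l$ are close. So $\{g^1,\dots,g^K\}$ is a block that meets every $U_k$. ∎

### 5.3 Turn Blocks into Points

*Proof of Theorem 8.* Take an instance from Lemma 17, put $d=|\Omega|$, and let $\mathbf e_\omega$ denote the standard basis vectors of $\mathbb R^\Omega$. For each block $B=\{\omega_1,\dots,\omega_j\}$, add to $X$ the points
$$x_{B,s}=\sum_{i=1}^js^i\,\mathbf e_{\omega_i},\qquad s=1,\dots,K^2+1.$$
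Their norms are bounded by a constant that depends only on $K$.

In the Yes case, $X$ lies in $K$ coordinate subspaces of dimension at most $(1/K+\delta)d$. By Lemma 3(c),
$$OPT_m=O(n)\cdot\kappa^{1/K+\delta-1}.$$

In the No case, fix $\theta$, and let $\Pi_k$ be the projection from Lemma 3(b) for $A_k$ and $2\delta$. Its diagonal entries lie in $[0,1]$ and have mean at least $2\delta$. Hence
$$U_k=\{\omega:\|\Pi_k\mathbf e_\omega\|^2\ge\delta\}$$
has measure at least $\delta$. Let $B$ be a block that meets every $U_k$.

Among the points of $B$ there is a set $Y$ of $K+1$ points for which the same index $k$ minimizes $q_k$. These points lie on a moment curve, so they affinely span $\mathbb R^B$. Choose $\omega\in B\cap U_k$. Then $\mathbf e_\omega=\sum_{x\in Y}a_xx$ for coefficients with $\sum_xa_x=0$. Only finitely many configurations occur, so we may assume $\sum_x|a_x|\le c_K$ for a constant $c_K$. Consequently,
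$$\sqrt\delta\le\|\Pi_k\mathbf e_\omega\|=\Big\|\sum_{x\in Y}a_x\Pi_k(x-\mu_k)\Big\|\le c_K\max_{x\in Y}\|\Pi_k(x-\mu_k)\|.$$
With Lemma 3(b) and (1), this gives
$$OPT_m\ge K^{1-m}\,\delta\,c_K^{-2}\,\kappa^{-2\delta}.$$

The gap is at least a constant times $\kappa^{1-1/K-3\delta}/n$. If $\kappa$ is a sufficiently large fixed power of $n$, it exceeds $n^c\kappa^{1-1/K-4\delta}$. Replacing $\delta$ by $\delta/4$ proves the theorem. ∎

## 6 Special Cases

### 6.1 Gaussians of Equal Volume

In the maximum-likelihood fit problem of [AK05], each point is scored by the Gaussian that gives it the largest density. We consider covariance matrices $\sigma^2A_k^{-1}$ with $A_k\in\mathcal A_\kappa$ and a common free scale $\sigma^2$. These are exactly the families of covariances with equal determinants and condition numbers at most $\kappa$. We assume that $X$ has more than $K$ distinct points, so that the optimum is finite.

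**Corollary 18.** The optimal log-likelihood per point can be approximated in polynomial time within an additive error of $\frac d2(\ln\kappa+O(1))$. For every $\delta>0$ and every sufficiently large fixed $\kappa$, it is NP-hard to achieve an error of $(1-\delta)\frac d2\ln\kappa$.

*Proof.* For fixed $\theta$, the best scale is $\sigma^2=\mathcal L_1(\theta)/(nd)$. The negative log-likelihood per point then equals
$$\frac d2\ln\Big(\frac{2\pi e\,\mathcal L_1(\theta)}{nd}\Big).$$
Apply Corollary 6 and Theorem 7(a). ∎

### 6.2 Axis-Parallel Metrics

If all $A_k$ must be diagonal, the GK problem becomes clustering with cluster-specific feature weights.

**Corollary 19.** Theorems 7(a) and 8 also hold for diagonal metrics. In this setting, Euclidean $K$-means still gives an $O(K^{m-1}\kappa^{1-1/d})$-approximation.

*Proof.* The metrics used in the Yes cases of Sections 4.2 and 5.3 are diagonal, and the bounds in the No cases hold for all metrics. For the algorithm, use the identity in every cluster. By Lemma 3(a), every $A\in\mathcal A_\kappa$ satisfies $A\succeq\kappa^{-(1-1/d)}I$, and the claim follows from (1). ∎
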